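# Step-Size Limits of a Single-Copy SplitFed Server: Tight Rates at Every Order of Smoothness and a Barrier for Nonnegative Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Storage-efficient SplitFed Learning keeps one copy of the server-side model and overwrites it with gradient steps, one client at a time. We determine how far step sizes can accelerate this update on non-i.i.d. non-convex losses. The client-side model is fixed, gradients are exact, and each sweep visits the clients in index order or its reverse. When every client loss has Lipschitz derivatives of orders $1$ to $p$, reaching a small gradient norm $\epsilon$ takes $\Theta(\epsilon^{-2-1/p})$ sweeps, for any number $m\ge2$ of clients. The lower bound is one instance in the plane that defeats every sequence of real step sizes, even with full knowledge of the instance and arbitrarily many steps per client. The matching schedule uses both sweep directions, repeated steps and, for $p\ge3$, negative step sizes. Negative steps are necessary: for every $p\ge3$, nonnegative steps require $\epsilon^{-5/2+o(1)}$ sweeps. If only the average loss is smooth, $m\ge4$, and steps come from a finite set with a bounded number per client, then $\Omega(\epsilon^{-4})$ sweeps are needed in high dimension.

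**Keywords:** SplitFed Learning; Lower Bounds; Incremental Gradient Methods; Negative Step Sizes; Non-Convex Optimization

## 1. Introduction

In Federated Learning, $m$ clients minimize the average of their losses. SplitFed Learning (SFL) [3] lightens their work by moving the upper layers of the network to a server. For a given client-side model, the server solves

$$\min_{\mathbf x\in\mathbb R^d}F(\mathbf x),\qquad F=\frac1m\sum_{i=0}^{m-1}F_i, \tag{1}$$

where $F_i$ is its loss on the activations of client $i$. The CSE-FSL algorithm [2] saves storage by holding a single copy of $\mathbf x$ and updating it for each client in turn. Talebi [1] studies a version that makes one such sweep every $l$ of $T$ rounds. That paper bounds the smallest squared server gradient by $\mathcal O(l/\sqrt T)$ and suggests that adding clients does not speed up convergence.

An upper bound for one constant step size cannot show where the limit lies. A server with a second vector could accumulate $\nabla F$ and reach $\|\nabla F\|\le\epsilon$ in $\mathcal O(\epsilon^{-2})$ sweeps. A single-copy server might hope to do as well through adaptive, long, negative or repeated steps.

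We show that it cannot, and we find the optimal exponent at every order of smoothness. We work with problem (1), exact gradients, and sweeps in index order or its reverse. Our lower bounds concern which points are reachable, so they hold even if the server knows the instance. With nonnegative steps, smoothness beyond a Lipschitz Hessian does not improve the exponent $5/2$. With signed steps, every further derivative improves it.

## 2. Related work

1. **SplitFed learning**

   The analyses in [1,2,4] give upper bounds. The server-side rate in [1] is stated under smoothness of the average loss, but its proof also uses smoothness of each $F_i$. We treat both readings.

2. **Sequential gradient methods**

   A sweep is an epoch of the incremental gradient method, for which $\mathcal O(\epsilon^{-3})$ epochs suffice on smooth components [5,6]. The lower bounds in [7–10] use constant step sizes and convex or strongly convex averages, and [7] lists non-convex lower bounds as missing. Alternating an order with its reverse cancels the leading ordering error [10,11].

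   The closest precursor of our argument is a planar example in [10], where one quantity moves monotonically under every ordering. Theorems 1 and 3 need a quantity that is controlled under every step size as well. Theorem 4 combines the chain of [17], the placement of noise at its frontier from [18], and fresh orthogonal noise directions as in [19]. Those oracle bounds do not count sweeps, since a sweep consults every client.

3. **Splitting methods and negative steps**

   Our upper bound applies the classical compositions of Yoshida and Suzuki [12,13], and we claim no novelty for the schedule. Splitting schemes of order above two need negative coefficients [14,15]. That fact concerns fixed formulas that approximate a flow. An optimizer need not follow the flow and may tailor every step to the instance, so Theorem 3 does not follow from it. Negative steps also help gradient descent-ascent [16].

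## 3. SplitFed Learning Scenario

As in the server-side analysis of [1], the losses $F_i$ do not change between rounds. This occurs, for example, when each client holds one sample whose activation does not depend on the trainable client parameters. Gradients are then exact. Our lower bounds therefore also apply to any broader model that allows gradient noise or moving features.

**Algorithm 1** Single-copy server with arbitrary step sizes

```
Initialize x = x⁰
for each sweep do
    Choose the order 0, ..., m−1 or the order m−1, ..., 0
    for each client i in that order do
        repeat any finite number of times, possibly zero
            Choose a real number μ and set x ← x − μ ∇F_i(x)
    end for
end for
```

An *execution* is any sequence of these choices, however they are made. It *succeeds* once some iterate satisfies $\|\nabla F\|\le\epsilon$. The full-participation server of [1] uses the forward order, one step per client and a constant $\mu$, and makes about $T/l$ sweeps.

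## 4. Convergence rate analysis

All constants in the following assumptions are positive.

**Assumption 1.** *(Smoothness of order $p$) Each $F_i$ is $C^{p+1}$, and $\|\nabla^{k+1}F_i\|\le L_k$ in operator norm for $k=1,\dots,p$.*

**Assumption 2.** *(Bounded heterogeneity) $\|\nabla F_i(\mathbf x)-\nabla F(\mathbf x)\|\le\sigma_G$ for all $i$ and $\mathbf x$.*

**Assumption 3.** *(Bounded initial gap) $F(\mathbf x^0)-\inf F\le\Delta$.*

We call $p,L_1,\dots,L_p,\sigma_G,\Delta$ the *parameters*. "Small $\epsilon$" means below a threshold that depends on the parameters, and on $\rho$ or $\bar\mu$ where these appear, but not on $m$ or $d$. The constants $c_p,C_p>0$ depend only on $p$.

### 4.1. Real Step Sizes

**Theorem 1.** *For every $p\ge1$, $m\ge2$ and small $\epsilon$, there is an instance on $\mathbb R^2$ satisfying Assumptions 1–3 on which every execution of Algorithm 1 needs at least*

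$$c_p\,\Delta\,\sigma_G\,L_p^{1/p}\,\epsilon^{-2-1/p}$$

*sweeps to succeed.*

**Theorem 2.** *For every $p\ge1$, $m\ge2$ and small $\epsilon$, there is a predetermined schedule that succeeds on every instance satisfying Assumptions 1–3 within*

$$C_p\,\Delta\,\sigma_G\,L_p^{1/p}\,\epsilon^{-2-1/p}$$

*sweeps. It uses both sweep directions and $\mathcal O(1+\epsilon^{1/p-1}/m)$ steps per client visit. For $p=1$ its steps are positive. For $p\ge2$, a schedule of the same kind with positive steps succeeds within $\mathcal O(\epsilon^{-5/2})$ sweeps. The $\mathcal O$ constants depend only on the parameters.*

**Corollary 1.** *Under Assumptions 1–3, as $T/l\to\infty$, the best worst-case guarantee for Algorithm 1 after $T/l$ sweeps is*

$$\min_t\|\nabla F(\mathbf x^t)\|^2=\Theta\big((l/T)^{2p/(2p+1)}\big),$$

*uniformly in $m\ge2$.*

### 4.2. Nonnegative Step Sizes

**Theorem 3.** *Let $p\ge2$ and $m\ge2$.*

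*(i) For every $\rho\in(0,1)$ and small $\epsilon$, there is an instance on $\mathbb R^2$ satisfying Assumptions 1–3 on which every execution with step sizes in $[0,\infty)$ needs at least $\epsilon^{-5/2+\rho}$ sweeps.*

*(ii) For every $\bar\mu>0$ and small $\epsilon$, there is such an instance on which every execution with step sizes in $[0,\bar\mu]$ needs at least $c\,\epsilon^{-5/2}$ sweeps. Here $c>0$ depends on $\bar\mu$ and the parameters.*

**Corollary 2.** *Under Assumptions 1–3 with $p\ge3$, the best worst-case guarantee with nonnegative steps is $(l/T)^{4/5+o(1)}$. This is polynomially worse than the rate in Corollary 1.*

### 4.3. Smoothness of the Average Only

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $m\ge4$, $K\ge1$ and $\epsilon\le c\min\{\sigma_G,\sqrt{L\Delta}\}$, and let $\mathcal M\subset\mathbb R$ be finite. In some dimension there are $C^\infty$ losses satisfying Assumptions 2 and 3, with $\nabla F$ being $L$-Lipschitz, on which every execution with step sizes in $\mathcal M$ and at most $K$ steps per client visit needs at least*

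$$c\,L\Delta\,\sigma_G^2\,\epsilon^{-4}$$

*sweeps.*

The bound does not depend on $K$ or $\mathcal M$, so $\mathcal M$ may be an entire floating-point format.

For a matching method, take one step per sweep on a uniformly random client. This is SGD. With $\mu\le1/L$, its mean squared gradient over $R$ steps is at most $2\Delta/(\mu R)+L\mu\sigma_G^2$ in expectation [20].

**Corollary 3.** *In the setting of Theorem 4 and for large $T/l$, no guarantee on $\min_t\|\nabla F(\mathbf x^t)\|^2$ is better than order $\sigma_G\sqrt{L\Delta\,l/T}$. This order is attained in expectation if $\mathcal M$ contains the tuned SGD step size.*

## 5. Discussion and Conclusions

### 5.1. Summary of Contributions

The table gives the worst-case number of sweeps of Algorithm 1. No entry depends on $m$.

| Smoothness | Nonnegative steps | Real steps |
|---|---|---|
| Average only, in the setting of Section 4.3 | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-4})$ |
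| Each client, $p=1$ | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-3})$ |
| Each client, $p=2$ | $\Theta(\epsilon^{-5/2})$ | $\Theta(\epsilon^{-5/2})$ |
| Each client, $p\ge3$ | $\epsilon^{-5/2+o(1)}$ | $\Theta(\epsilon^{-2-1/p})$ |

### 5.2. Implications

Under the assumptions stated in [1], the exponent of $T$ in its server bound cannot be improved by the executions covered in Theorem 4. Under the per-client smoothness that its proof uses, the limit is $(l/T)^{2/3}$. In both cases, adding clients does not reduce the worst-case cost of heterogeneity. It can still reduce the cost of gradient noise [7].

The proofs of Theorems 1 and 3 count changes of client. For any other visiting order, including partial participation, the same expressions are lower bounds on the number of client visits.

Three gaps remain.

- Theorem 3(i) loses a factor $\epsilon^{o(1)}$.
- Theorem 4 does not cover infinite sets of step sizes.
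- If only forward sweeps are allowed, we simulate a reverse sweep by $m$ forward ones. The exponents are unchanged for fixed $m$, but Theorem 2 loses a factor $m$.

## Appendix A. Proofs

### Appendix A.1. The Planar Instance

A step along a tangent to a convex set cannot enter its interior, whatever the step's length or sign. We build two mirror-image losses whose gradients are tangent to two nearly identical families of convex wedges. Progress across the wedges then requires switching between the losses.

Tangency cannot be maintained everywhere in our construction, because the losses must be reset periodically to keep their derivatives bounded. We place the resets on $J$ nested scales, so that a long step from a reset zone cannot jump over the protected wedges.

**Lemma A1.** *There is an absolute $\gamma_0\in(0,\frac14]$, and for each integer $J\ge1$ there are constants $\kappa_J\ge40$, $c_J>0$ and $C_{J,k}$, with the following property. Let $\kappa\ge\kappa_J$ and $0<\gamma\le\gamma_0$. Let $M\ge40$ be a multiple of $8$, and put $N=M^J$. Then there is a smooth $f:\mathbb R^2\to\mathbb R$ such that $f^\pm(u,q)=f(u,\pm q)$ and $\bar f=\frac12(f^++f^-)$ satisfy:*

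*(a) $\|\nabla f^\pm\|+\|\nabla\bar f\|\le2\kappa$, $\ \|\nabla^kf^\pm\|\le C_{J,k}$ for $k\ge2$, and $\bar f(0)-\inf\bar f\le2\gamma N$.*

*(b) Start at the origin and take gradient steps on $f^+$ and $f^-$ in any order. Call a maximal block of steps on one function a run. Suppose that $\kappa\ge128M$, or that all steps have $|\mu|\le\frac1{40}$. Then reaching $\|\nabla\bar f\|<c_J\gamma$ takes at least $N\kappa/(4\cdot8^J)$ runs. If all steps are nonnegative, it takes at least $(\gamma_0/\gamma)^{3/2}$ times that number.*

**Proof.** Put $\theta=1/\kappa$.

*Step 1: the wedges.* Let $V$ be the convolution of $|q|$ with a smooth even density that is supported on $[-2,2]$, positive inside, and nonincreasing on $[0,2]$. Then $V(q)=|q|$ for $|q|\ge2$, and $V'(q)\ge\frac12\min\{q,1\}$ for $q\ge0$.

Let $\zeta$ be a smooth even function with values in $[0,1]$, supported on $[-1,1]$ and equal to $1$ near $0$. Define

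$$S(q)=V'(q)+\zeta(q)(\gamma_0q^2-\gamma).$$

Since $V''>0$ on $[-1,1]$, we can fix $\gamma_0$ so that $S$ is nondecreasing for all $0<\gamma\le\gamma_0$. Note that $S(0)=-\gamma$ and $S(q)=\operatorname{sgn}q$ for $|q|\ge2$.

Let $\Lambda$ be the inverse of $t\mapsto t/(1+t^2)$ near $0$. It is odd, with $1\le\Lambda'\le2$ on $[-\theta,\theta]$. Define

$$\phi(q)=\int_0^q\Lambda(\theta S(t))\,dt,\qquad \alpha=\Lambda(\theta)\le2\theta,\qquad s=u-\phi(q).$$

The function $\phi$ is convex, and

$$|\phi'|\le\alpha,\qquad \alpha|q|-4\alpha\le\phi(q)\le\alpha|q|. \tag{A1}$$

The coordinate $s$ measures progress, and the wedges are the sets $\{s\ge z\}$.

*Step 2: the loss.* Fix a smooth $1$-periodic function $b$ with $0\le b\le1$, $-\frac12\le b'\le1$, and $b'=1$ on $[0,\frac14]$. Put

$$b_k(s)=M^kb(s/M^k)\quad(0\le k<J),\qquad b_J(s)=s,\qquad b_{J+1}(s)=0.$$

Let $v\ge1$ be a constant depending only on $J$, chosen in Step 4. We take $\kappa_J$ sufficiently large relative to $v$ and $J$.

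Let $\Phi(t,q)$ be the flow of $\dot q=S(q)$. For $|q|\le4$ define

$$\hat f(s,q)=\kappa\tau+vV(\tau)+\gamma\,(b_0(s)-s),\qquad\tau=\Phi(\theta b_0(s),q). \tag{A2}$$

For $|q|\ge3$, write $e=\operatorname{sgn}q$. For $0\le k\le J+1$ put

$$\lambda_k=\kappa+ev-k,\qquad a_k=\theta\lambda_k+e\gamma\in[\tfrac12,\tfrac32],\qquad h_k=a_kb_k(s)+k(7-|q|).$$

Let $\Psi$ be the convolution of

$$\psi(x)=\min\{x_0,\dots,x_{J-1},\max\{x_J,x_{J+1}\}\}$$

with a smooth even density supported on $[-\frac12,\frac12]^{J+2}$. Its gradient is a probability vector, and its derivatives of each positive order are bounded. For $|q|\ge3$ define

$$\hat f(s,q)=\kappa q+v|q|-\gamma s+e\,\Psi(h_0,\dots,h_{J+1}). \tag{A3}$$

The two definitions agree for $3\le|q|\le4$. There $h_0\le\frac32$, while $h_k\ge3$ for $k\notin\{0,J\}$, so $\Psi(h)=h_0$. Also $\tau=q+e\theta b_0$. Hence both formulas equal $\kappa q+v|q|-\gamma s+ea_0b_0$.

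Finally, let $\pi$ be smooth with $0\le\pi'\le1$, equal to the identity up to $N+1$ and constant from $N+2$, with a transition of fixed shape. Set

$$f(u,q)=\hat f\big(\pi(u-\phi(q)),\,q\big).$$

*Step 3: the gradient.* In (A3), let $w_k=\partial_k\Psi(h)$. In (A2), let $w_0=1$, let the other weights be zero, and let $\lambda_0=(\kappa+vV'(\tau))\,\partial_q\tau$. The flow satisfies $\partial_t\Phi=S(q)\,\partial_q\Phi$. Differentiating therefore gives, in both regions,

$$\hat f_q=\sum_kw_k\lambda_k,\qquad \hat f_s=\sum_kw_k\big[\theta S(q)\lambda_kb_k'-\gamma(1-b_k')\big]. \tag{A4}$$

Since $\partial_q\tau=1+\mathcal O(\theta)$, we have $\theta\lambda_k\in[\frac34,\frac54]$, and thus $\gamma\le\theta\lambda_k/3$. Moreover $|t|+(1-t)/3\le1$ for $t\in[-\frac12,1]$. Hence

$$|\hat f_s|\le\theta\hat f_q\le\tfrac54. \tag{A5}$$

At $q=0$, (A4) gives

$$\hat f_s(s,0)=-\gamma\big[1-(1-\theta\lambda_0)b_0'\big]\in[-\tfrac54\gamma,-\tfrac34\gamma]. \tag{A6}$$

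We next locate the positive weights when $s\le N$. Suppose that $k<J$, $w_k>0$ and $|q|\ge7$. Then $h_k$ exceeds the next entry of the minimum by at most $1$. That entry is at most $2M^{k+1}-(k+1)(|q|-7)$, whereas $h_k\ge-k(|q|-7)$. So

$$k<J,\ w_k>0\quad\Longrightarrow\quad|q|\le8+2M^{k+1}. \tag{A7}$$

If $w_{J+1}>0$, then $h_{J+1}\ge h_J-1$, which means $|q|\le8-a_Js$. So

$$w_{J+1}>0\quad\Longrightarrow\quad s\le16\ \text{ and }\ |q|\le8+2\max\{0,-s\}. \tag{A8}$$

*Step 4: regularity.* Write $f=\kappa q+vV(q)+r$. We claim that the derivatives of $r$ of each positive order are bounded in terms of $J$ and the order alone.

In (A3), this follows from the derivative bounds on $\Psi$ and the $h_k$. In (A2), write $\tau=q+\theta Z$, where

$$Z=b_0\int_0^1S\big(\Phi(t\theta b_0,q)\big)\,dt.$$

The function $Z$ and its derivatives are uniformly bounded. The remainder in (A2) equals

$$Z+v\theta Z\int_0^1V'(q+t\theta Z)\,dt+\gamma(b_0-s),$$

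and $v\theta\le1$. Substituting $\pi(u-\phi(q))$ for $s$ preserves the bounds, which proves the claim.

Let $C$ bound the first two derivatives of $r$, and choose $v=2C+2$. For $q\ge0$,

$$\partial_q\bar f(u,q)=vV'(q)+\tfrac12\big[r_q(u,q)-r_q(u,-q)\big]\ge\min\{q,1\}. \tag{A9}$$

Since $\bar f$ is even in $q$, we get $\bar f(u,q)\ge\bar f(u,0)=\hat f(\pi(u),0)$. By (A6), the gap is at most $\frac54\gamma(N+2)\le2\gamma N$. Together with the claim, this proves (a).

Now define the symmetrized progress

$$\bar s=u-\tfrac12\big(\phi(q)+\phi(-q)\big)=s+\chi(q),\qquad\chi(q)=\tfrac12\big(\phi(q)-\phi(-q)\big).$$

For a sufficiently small $c_J\le1$,

$$\bar s\le N\quad\Longrightarrow\quad\|\nabla\bar f\|\ge c_J\gamma. \tag{A10}$$

Indeed, if $|q|\ge c_J\gamma$, this follows from (A9). Otherwise $u<N+1$, and (A6) with the Hessian bound gives $\partial_u\bar f\le-\gamma/2$.

*Step 5: protected wedges.* Let $\mathcal N$ consist of the integers in $[N/2,N)$ whose $J-1$ lowest base-$M$ digits lie in $[M/8,M/4)$. There are $\frac N2\,8^{1-J}$ of them. Put

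$$\mathcal B=\bigcup_{n\in\mathcal N}\big[n+\tfrac18,\,n+\tfrac14\big].$$

For $z\in\mathcal B$ and $k<J$, the fractional part of $z/M^k$ lies in $[\frac18,\frac14]$. Hence

$$b_k'=1\quad\text{on }[z-M^k/8,\,z]. \tag{A11}$$

We claim that, for $z\in\mathcal B$, no step on $f$ permitted in (b) leaves the set $\{s\le z\}$.

On this set, $\nabla f=(\hat f_s,\ \hat f_q-\phi'\hat f_s)$, and the second entry is positive by (A5). A step thus moves along a line of slope

$$\beta=\frac{du}{dq}=\frac{\nu}{1-\phi'(q)\nu},\qquad\nu=\frac{\hat f_s}{\hat f_q}\in[-\theta,\theta].$$

In particular, $|\beta|\le\theta/(1-\alpha\theta)=\alpha$. The new coordinates $(s',q')$ satisfy

$$s'-s=\beta(q'-q)-\phi(q')+\phi(q)\le4\theta(|q|+2), \tag{A12}$$

where the inequality uses (A1). Concavity of $s$ and (A5) also give

$$s'-s\le|\mu|\,\big|(1+\phi'^2)\hat f_s-\phi'\hat f_q\big|\le5|\mu|. \tag{A13}$$

Since $b_J'=1$, one of the following three cases applies.

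- Every $k$ with $w_k>0$ has $b_k'=1$. Then $\nu=\theta S=\phi'/(1+\phi'^2)$, so $\beta=\phi'(q)$. Convexity of $\phi$ and the equality in (A12) give $s'\le s$.
- Some $k<J$ has $w_k>0$ and $b_k'\ne1$. Then $s<z-M^k/8$ by (A11). If $\kappa\ge128M$, then (A7) and (A12) give $s'-s\le16\theta M^{k+1}\le M^k/8$. If $|\mu|\le\frac1{40}$, then (A13) gives $s'-s\le\frac18$.
- We have $w_{J+1}>0$. Then (A8) and (A12) give $s'\le\max\{s,0\}+1\le17<N/2\le z$.

This proves the claim.

*Step 6: counting runs.* Since $\Lambda$ is odd, the mean value theorem gives

$$\chi'(q)=\omega(q)\,\theta\,\zeta(q)(\gamma_0q^2-\gamma),\qquad1\le\omega(q)\le2.$$

Using $4\gamma_0\le1$, we obtain

$$\int|\chi'|\le\theta,\qquad\int\max\{0,-\chi'\}\le4\theta\gamma\sqrt{\gamma/\gamma_0}\le\theta(\gamma/\gamma_0)^{3/2}. \tag{A14}$$

Put $\delta=\theta$ for real steps and $\delta=\theta(\gamma/\gamma_0)^{3/2}$ for nonnegative steps. Let

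$$I=\bigcup_{n\in\mathcal N}\big[n+\tfrac5{32},\,n+\tfrac7{32}\big],\qquad |I|=\frac N{4\cdot8^J}.$$

Consider a run on $f^+$ that starts at a point $(u,q)$ with $\bar s\le z$, where $z\in I$. Since $|\chi|\le\theta<\frac1{32}$, we have $s\le z-\chi(q)\in\mathcal B$. By Step 5, every later point $(u',q')$ of the run satisfies

$$\bar s'\le z+\chi(q')-\chi(q).$$

For real steps, this is at most $z+\delta$ by the first bound in (A14). For nonnegative steps, $q'\le q$ because $\partial_qf>0$, so the second bound gives the same conclusion. Since $\bar s$ is even in $q$, the conclusion also holds for runs on $f^-$.

The running maximum of $\bar s$ starts at $0$. Taking $z$ to be the first point of $I$ at or above this maximum shows that one run advances it across at most measure $\delta$ of $I$. By (A10), it must cross all of $I$. This takes at least $|I|/\delta$ runs, which proves (b). □

### Appendix A.2. Proofs of Theorems 1 and 3

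For scales $g,\ell>0$, assign the loss $g\ell f^+(\mathbf x/\ell)$ to the first $\lfloor m/2\rfloor$ clients and $g\ell f^-(\mathbf x/\ell)$ to the next $\lfloor m/2\rfloor$. A remaining client has loss zero. Start at $\mathbf x^0=0$.

The average is $g\ell\bar f(\mathbf x/\ell)$ times a factor in $[\frac23,1]$. A sweep contains at most two runs. A step of size $\mu$ becomes a step of size $\mu g/\ell$ in Lemma A1.

Choose

$$c_Jg\gamma=2\epsilon,\qquad\kappa=\frac{\sigma_G}{2g},\qquad\ell\ge\ell_0:=\max_{1\le k\le p}\Big(\frac{C_{J,k+1}\,g}{L_k}\Big)^{1/k}.$$

Let $M$ be the largest multiple of $8$ with $2g\ell\gamma M^J\le\Delta$. In each case below, $M\to\infty$ as $\epsilon\to0$, so $N\asymp\Delta/(\epsilon\ell)$. Lemma A1(a) gives Assumptions 1–3, and success requires $\|\nabla\bar f\|<c_J\gamma$.

**Theorem 1.** Take $J=3$, $\gamma=\gamma_0$ and $\ell=\ell_0$. For small $\epsilon$, up to constants depending on $p$,

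$$\kappa\asymp\sigma_G/\epsilon,\qquad \ell\asymp(\epsilon/L_p)^{1/p}.$$

Since $M=\mathcal O(\epsilon^{-2/3})=o(\kappa)$, Lemma A1(b) applies to all real steps. The number of sweeps is at least a constant times

$$N\kappa\asymp\Delta\sigma_GL_p^{1/p}\epsilon^{-2-1/p}.$$

**Theorem 3(i).** Take $J=\lceil3/\rho\rceil$, $g=\epsilon^\rho$ and $\ell=\ell_0$. Then

$$\gamma\asymp\epsilon^{1-\rho},\qquad \kappa\asymp\epsilon^{-\rho},\qquad N\asymp\epsilon^{-1-\rho/p}.$$

Again $M=\mathcal O(\epsilon^{-2\rho/3})=o(\kappa)$. The number of sweeps is at least a constant times

$$N\kappa\gamma^{-3/2}\asymp\epsilon^{-5/2+\rho/2-\rho/p},$$

which exceeds $\epsilon^{-5/2+\rho}$ for small $\epsilon$.

**Theorem 3(ii).** Take $J=1$, $g=\sigma_G/(2\kappa_1)$ and $\ell=\max\{\ell_0,40\bar\mu g\}$. The rescaled steps lie in $[0,\frac1{40}]$. Now $\gamma\asymp\epsilon$ and $N\asymp1/\epsilon$, so $N\kappa\gamma^{-3/2}\asymp\epsilon^{-5/2}$. □

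### Appendix A.3. Proof of Theorem 2

We use the following result of [12,13]. For noncommuting symbols $Z_i$, define

$$Y_2(\eta)=\prod_{i=0}^{m-1}e^{\eta Z_i/(2m)}\prod_{i=m-1}^{0}e^{\eta Z_i/(2m)},$$

$$Y_{n+2}(\eta)=Y_n(z_n\eta)\,Y_n((1-2z_n)\eta)\,Y_n(z_n\eta),\qquad z_n=\frac1{2-2^{1/(n+1)}}.$$

For every even $n$, the formal series $Y_n(\eta)$ agrees with $\exp(\frac\eta m\sum_iZ_i)$ through degree $n$.

Let $n$ be the least even integer above $p$, and write $Y_n(\eta)=\prod_te^{\eta c_tZ_{i_t}}$. The factors form $2\cdot3^{n/2-1}$ sweeps. For some $A=A(p)\ge1$, we have $|c_t|\le A/m$ and $\sum_t|c_t|\le A$. A *cycle* replaces factor $t$ by $K$ steps of size $\eta c_t/K$ on client $i_t$.

Consider a cycle that starts at $\mathbf x$, where $F(\mathbf x)\le F(\mathbf x^0)$ and $g:=\|\nabla F(\mathbf x)\|>\epsilon$. Smoothness gives $g\le\sqrt{2L_1\Delta}$. Put $G=g+\sigma_G$, and let $P_i$ be the Taylor polynomial of $-\nabla F_i$ at $\mathbf x$ of degree $p-1$.

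For small $\eta$, all the trajectories below stay within $2A\eta G\le1$ of $\mathbf x$. We compare their endpoints in four stages, with $\mathcal O$ constants depending only on the parameters.

1. Replacing the gradient steps by exact flows changes the endpoint by $\mathcal O(\sum_t\eta^2c_t^2/K)=\mathcal O(\eta^2/(mK))$. This is the Euler error bound.

2. Replacing $-\nabla F_i$ by $P_i$ changes it by at most $2A\eta L_p(2A\eta G)^p$, by Taylor's theorem and Grönwall's inequality.

3. Replacing the composed flows by the time-$\eta$ flow of $\bar P=\frac1m\sum_iP_i$ changes it by $\mathcal O(\eta^{n+1})$. To see this, let $D_i$ denote differentiation along $P_i$, and apply the fundamental theorem of calculus $n+1$ times. Each endpoint equals its formal series through degree $n$, with $Z_{i_1}\cdots Z_{i_k}$ replaced by $(D_{i_1}\cdots D_{i_k}\mathrm{id})(\mathbf x)$, plus a remainder. The series agree. Each remainder is at most $(A\eta)^{n+1}$ times the maximum of $\|D_{i_1}\cdots D_{i_{n+1}}\mathrm{id}\|$ on the unit ball around $\mathbf x$, which is $\mathcal O(1)$.

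4. Since $\bar P(\mathbf x)=-\nabla F(\mathbf x)$, the last flow ends within $\mathcal O(\eta^2g)$ of $\mathbf x-\eta\nabla F(\mathbf x)$.

The cycle therefore ends at $\mathbf x'=\mathbf x-\eta(\nabla F(\mathbf x)+\boldsymbol\xi)$, where

$$\|\boldsymbol\xi\|\le2AL_p(2A\eta G)^p+\mathcal O\Big(\eta^n+\eta g+\frac\eta{mK}\Big). \tag{A15}$$

Choose $\eta=c_p(\epsilon/L_p)^{1/p}/\sigma_G$ with $c_p$ small, and $K=\lceil C\eta/(m\epsilon)\rceil$ with $C$ large.

If $g\le\sigma_G$, the first term of (A15) is at most $\epsilon/8$. If $g>\sigma_G$, it is $\mathcal O(\epsilon)$, which is at most $g/8$ for small $\epsilon$. Also $\eta^n=o(\epsilon)$. Hence $\|\boldsymbol\xi\|\le g/2$ for small $\epsilon$, and

$$F(\mathbf x')\le F(\mathbf x)-\tfrac12\eta g^2+\tfrac98L_1\eta^2g^2\le F(\mathbf x)-\tfrac14\eta\epsilon^2.$$

At most $4\Delta/(\eta\epsilon^2)$ cycles occur before success, which gives the stated bound.

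For $p=1$ we have $n=2$, so all steps are positive. For the last claim, use (A15) with $p=n=2$ and $\eta=c\sqrt\epsilon$, where $c$ is small in terms of the parameters. □

### Appendix A.4. Proof of Theorem 4

*The average.* Fix smooth nonnegative functions $A,B,Q$ on $[0,\infty)$ with these properties:

- $A$ is nonincreasing, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$.
- $B$ is nonincreasing, is constant near $0$, has $B'=-1$ on $[1,6]$, and vanishes on $[7,\infty)$.
- $Q$ is nondecreasing, vanishes on $[0,5]$, and has $Q'=1$ on $[6,\infty)$.

Write $\mathbf x=(\mathbf w_1,\dots,\mathbf w_N)$ with $\mathbf w_j\in\mathbb R^D$. Put $r_j=\|\mathbf w_j\|$ and $r_0=0$, and start every block at $4\mathbf e_1$. Define

$$F(\mathbf x)=\sum_{j=1}^N\big[Q(r_j)-A(r_{j-1})B(r_j)\big].$$

Below, $C$ denotes absolute constants. The Hessian is block tridiagonal with bounded blocks, so $\nabla F$ is $C$-Lipschitz. The gap is at most $CN$. Each block gradient $\nabla_jF$ is parallel to $\mathbf w_j$ and has norm at most $C$.

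Every term of $\partial F/\partial r_j$ is nonnegative. At the first index with $r_j>1$, their sum is at least $1$. Thus $\|\nabla F\|\ge1$ while $r_N\ge2$.

*The clients.* Form two consecutive groups, of types $0$ and $1$, with $2\lfloor m/4\rfloor$ clients each. In each group, give half the clients the sign $\varsigma_i=1$ and half the sign $\varsigma_i=-1$. Any remaining clients have no type. Put $\omega=m/(2\lfloor m/4\rfloor)\le4$.

The *frontier* of $\mathbf x$ is the largest $j$ such that $\mathbf w_j\ne4\mathbf e_1$ or $r_{j-1}<2$. Let $n$ be the index of the last nonzero coordinate of that block, with $n=0$ for a zero block. For a large $\kappa$, let $G_i(\mathbf x)$ agree with $\nabla F(\mathbf x)$ outside the frontier block. In that block, set it to

$$\begin{cases}\omega\nabla_jF(\mathbf x)+\varsigma_i\kappa\,\mathbf e_{n+1},&\text{if client $i$ has type } n\bmod2,\\ 0,&\text{otherwise.}\end{cases}$$

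The $G_i$ average to $\nabla F$, and $\|G_i-\nabla F\|\le C\kappa$.

Fix a number $R$ of sweeps and take $D=mKR+2$, so that $\mathbf e_{n+1}$ always exists. Let $\mathcal Y$ be the set of points reachable in $R$ sweeps along the fields $G_i$ with the permitted steps. This set is finite. For $\delta$ less than half its minimum spacing, and $\zeta$ as in Appendix A.1, put

$$F_i(\mathbf x)=F(\mathbf x)+\sum_{\mathbf y\in\mathcal Y}\zeta\Big(\frac{\|\mathbf x-\mathbf y\|}\delta\Big)\big\langle G_i(\mathbf y)-\nabla F(\mathbf y),\,\mathbf x-\mathbf y\big\rangle. \tag{A16}$$

These losses are smooth and average to $F$. They satisfy $\nabla F_i=G_i$ on $\mathcal Y$ and $\|\nabla F_i-\nabla F\|\le C\kappa$ everywhere.

*Counting sweeps.* Let $t_j$ be the first time at which $r_j<2$, with $t_0=0$. A block equal to $4\mathbf e_1$ does not move while the preceding radius is at least $2$. So all blocks after $j$ keep their initial values until $t_j$.

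Between $t_{j-1}$ and $t_j$, block $j$ therefore moves only as the frontier. Each move increases $n$ by one and so changes the type that can move it next. Hence it moves at most twice per sweep.

A move combines a radial direction of norm at most $C$ with an orthogonal direction of norm $\kappa$. Minimizing over the step size gives

$$r_j'^{\,2}\ge\frac{r_j^2}{1+C^2/\kappa^2}.$$

Reducing $r_j$ from $4$ to below $2$ thus takes at least $\kappa^2/C^2$ moves. Consecutive blocks share at most one sweep. For large $\kappa$ and a small absolute $c$, the time $t_N$ is therefore not reached within $R=\lfloor cN\kappa^2\rfloor$ sweeps.

Finally, replace each $F_i$ by $2\epsilon\ell F_i(\cdot/\ell)$ with $\ell=C\epsilon/L$, and scale the initial point by $\ell$. The choices $N=\lfloor cL\Delta/\epsilon^2\rfloor$ and $\kappa=c\sigma_G/\epsilon$ give the assumptions and the stated bound. □

**Remark.** Under smoothness of the average alone, a constant step size need not converge at all. Take $m=2$, $F(x)=\sqrt{1+x^2}$, $x^0=1$ and any $\mu>0$. Use (A16) to prescribe $F_0'(x^0)=F'(x^0)$, and $F_1'=-F'(x^0)$ at the next iterate. The heterogeneity is bounded independently of $\mu$, and every forward sweep returns to $x^0$. Theorem 3 of [1] thus requires more than its stated smoothness assumption.
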